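# Federated Learning with Grouped Server Data: Outperforming IID Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In server learning, the server of a federated system trains on a small dataset of its own while the clients keep taking ordinary local gradient steps. An IID sample of the pooled client data is usually regarded as the ideal server dataset. We show that it is not. For smooth strongly convex losses, no procedure that combines IID data with the aggregated client updates improves, in worst-case order, on the better of FedAvg alone and the server alone. Samples collected in groups, each group from one client, reduce the squared sampling error by a factor $\tau^2$ up to logarithms. Here $\tau\le 1/4$ is the product of the local step size, the number of local steps and the smoothness constant. No grouping does better. For quadratic losses we determine the minimax error for every number and size of groups.

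## I. Introduction

In Federated Learning (FL), a server trains a model on data that stay with its clients. In each round of the standard algorithm, FedAvg [2], the clients take several gradient steps on their own losses and the server averages the results. When the clients' distributions differ, FedAvg generally converges to the wrong point.

**Background:** This error, caused by *client drift*, has been quantified in [3]–[6]. In particular, [6] studies its worst case under the heterogeneity measure used here. Two kinds of remedy are relevant.

- *Changing what the clients compute.* Examples are control variates [7], extrapolation across local step sizes [5], and sharing a dataset with the clients [8].
- *Giving the server data.* Such data have been used to add a second objective [9], to compensate for absent clients [10], and to improve one-shot averaging [11]. Federated Learning with Server Learning (FSL), due to Mai, La and Zhang [1], leaves the clients untouched and follows each aggregation with gradient steps on the server's data.

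**Motivation:** The analysis in [1] rates a server dataset by the distance between its gradient and the global gradient. The experiments there use an IID sample and, as a less favorable case, $s$ samples from each of $c$ clients. The choice of dataset is left for future work. We ask:

> If the clients cannot be changed and the server may collect $n_0$ samples, how should it spread them over the clients?

The criterion of [1] favors a fresh client for every sample. However, drift depends on how the data are *partitioned*, and an IID sample carries no information about the partition. To our knowledge, the effect of this on the attainable accuracy has not been studied.

**Contributions:** Let $B$ denote the order of FedAvg's worst-case squared error, and let $\sigma^2$ bound the variance of a sample gradient.

- With IID server data, the minimax error is of order $\min\{B,\sigma^2/n_0\}$, even with unlimited rounds.
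- With the best grouping, it is of order $\min\{B,\tau^2\sigma^2/n_0\}$, up to a squared logarithm. One correction at the server, made after FedAvg has finished, attains the new term.
- For quadratic losses, we remove the logarithm and find the minimax error for all $(c,s)$, up to absolute constants.
- IID data remain suboptimal even if the server sees each client's update separately.

The tools have precedents. Our final step uses a linearly corrected loss, as in DANE [12]. Spending a small sample on the bias of a cheap proxy is the idea of prediction-powered inference [13]. The nested estimator is multilevel Monte Carlo [14], [15]. The lower bounds use moment matching [16], [17] and the non-uniqueness of iterative roots [18]. The value of grouped samples for identifying mixtures is known from [17], [19].

The model and algorithm appear in §II, the results in §III, and conclusions in §IV. The Appendix contains the proofs.

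**Notation:** $\|\cdot\|$ is the Euclidean norm and $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

## II. Problem Formulation and Our Approach

### A. Problem Formulation

A *federation* consists of finitely many clients with weights $p_i$ summing to one and data distributions $\mathcal D_i$. Let
$$f_i(x)=\mathbb E_{z\sim\mathcal D_i}\ell(x,z),\qquad F=\sum_i p_if_i,\qquad x^*=\arg\min_{x\in\mathbb R^d}F(x).$$
In expectations, $i$ is drawn from $(p_i)$ and then $z$ from $\mathcal D_i$.

For a loss $f$ and a point $x$, define
$$y_0=x,\qquad y_{k+1}=y_k-\eta\nabla f(y_k),\qquad u_f(x)=\frac1K\sum_{k=0}^{K-1}\nabla f(y_k).$$
On receiving $x$, client $i$ returns $y_K-x=-K\eta\,u_{f_i}(x)$. Both $K$ and $\eta$ are fixed. The aggregated update is $-K\eta\,U(x)$, where $U=\sum_ip_iu_{f_i}$. Under the assumptions of §III-B, the map $x\mapsto x-K\eta U(x)$ is a contraction, so FedAvg converges to the unique zero $\bar x$ of $U$.

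A *design* is a list of group sizes $s_1,\dots,s_c$. Independently for each $j$, a client is drawn from $(p_i)$ and supplies $s_j$ independent samples. The server knows which samples form a group, but not the client's name. The *IID design* has $n_0$ groups of size one. We write $\hat f_j$ for the mean loss of group $j$, and $f_0=\frac1c\sum_j\hat f_j$.

A *server procedure* computes $\hat x$, possibly at random, from the groups and the entire function $U$. This allows unlimited rounds and arbitrary broadcasts, and it includes FSL with full participation. The minimax error of a design is
$$\mathcal E=\inf_{\text{procedures}}\ \sup_{\text{federations}}\ \mu^2\,\mathbb E\|\hat x-x^*\|^2 .$$
The supremum covers all dimensions and all federations satisfying the assumptions of §III-B, whose parameters are known to the server. We write $\mathcal E_{\rm quad}$ when every $\ell(\cdot,z)$ must be quadratic.

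### B. Server Learning with Drift Replay

Define the drift of a loss $f$ as $D(f)=\nabla f(\bar x)-u_f(\bar x)$. Since $U(\bar x)=0$,
$$\nabla F(\bar x)=\mathbb E\,D(f_i).\tag{1}$$
The server can therefore estimate the global gradient by treating its groups as miniature clients and replaying their local steps. Given an estimate $\hat g$ of $\nabla F(\bar x)$, it returns
$$\hat x=\arg\min_x\ f_0(x)+\langle\hat g-\nabla f_0(\bar x),x\rangle .\tag{2}$$
Because $D$ is nonlinear, small groups give biased estimates. We correct many small groups with a few large ones.

**Algorithm 1 (drift replay).**

1. Let $J$ be the largest integer with $(J+1)2^J\le n_0$. For $l=0,\dots,J$, collect $2^{J-l}$ groups of size $2^l$.
2. Run FedAvg to obtain $\bar x$.
3. For a group with mean loss $\hat f$, set $Y=D(\hat f)$ if $l=0$. Otherwise set $Y=D(\hat f)-D(\hat f')$, where $\hat f'$ is the mean loss of the first half of the group.
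4. Average $Y$ within each level $l$, and let $\hat g$ be the sum of these averages.
5. Return (2).

The output is a $(4J+5)(L/\mu)$-Lipschitz function of the point used in step 2, since $\nabla f$ and $u_f$ are $L$-Lipschitz. An approximation of $\bar x$ therefore suffices.

## III. Accuracy Results

### A. Why Groups Reveal Drift

Take $K=2$ and quadratic losses. Let $A_i$ be the Hessian of $f_i$ and $g_i=\nabla f_i(\bar x)$. Then (1) reads
$$\nabla F(\bar x)=\tfrac\eta2\,\mathbb E[A_ig_i].$$
Multiplying the Hessian and gradient of a single sample adds an unknown within-client covariance. Using two unrelated samples estimates $\mathbb E A_i\,\mathbb E g_i$ instead. Two samples from the *same* client give the correct mean, and the factor $\eta/2$ makes this estimate much less noisy than a sample gradient.

### B. Minimax Analysis

**Assumption 1.** Each $\ell(\cdot,z)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$.

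**Assumption 2.** For constants $\sigma\ge G>0$,
$$\mathbb E\|\nabla f_i(x^*)\|^2\le G^2,\qquad \mathbb E\|\nabla\ell(x^*,z)-\nabla f_i(x^*)\|^2\le\sigma^2 .$$

**Assumption 3.** $K\ge2$ and $\tau:=K\eta L\le1/4$.

The bound on $\tau$ is also required by Theorem 1 of [1]. Unlike that paper, we assume strong convexity and exact local gradients, and we bound heterogeneity only at the optimum. Set
$$B=\tau^2G^2/\kappa .$$

**Theorem 1.** *For the IID design,*
$$\mathcal E\asymp\mathcal E_{\rm quad}\asymp\min\{B,\ \sigma^2/n_0\}.$$
*This order is attained by returning either $\bar x$ or the minimizer of $f_0$.*

*Proof:* See Appendix C.

Thus, with IID data, one of the two sources of information can be discarded. Grouping changes this.

**Theorem 2.** *Let $\mathcal E^\star$ be the least value of $\mathcal E$ over designs with at most $n_0$ samples. Then*
$$\min\Big\{B,\frac{\tau^2\sigma^2}{n_0}\Big\}\ \lesssim\ \mathcal E^\star\ \lesssim\ \min\Big\{B,\frac{\tau^2\sigma^2\log^2(2n_0)}{n_0}\Big\}.$$
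*Algorithm 1 attains the last term. For quadratic losses, the left side is the exact order.*

*Proof:* See Appendix D.

We next consider equal groups, as in Scenario 2 of [1].

**Theorem 3.** *For $c$ groups of size $s$, let*
$$V^2=G^2+\frac{\sigma^2}{s},\qquad \beta_s=\frac1K\binom{K}{s+1}\Big(\frac{\eta(L-\mu)}4\Big)^s .$$
*Then*
$$\mathcal E_{\rm quad}\asymp\min\Big\{B,\ \ \frac{V^2}{c},\ \ \frac{\tau^2V^2}{c}+\frac{\beta_s^2G^2}{\kappa}\Big\}.$$

*Proof:* See Appendix E.

Three remarks follow. First, put $n^\circ=\kappa\sigma^2/G^2$. IID data improve the order of FedAvg's error only beyond $n^\circ/\tau^2$ samples. Grouped data do so beyond $n^\circ$ samples, up to logarithms.

Second, $\beta_s\le(\tau/4)^s/(s+1)!$. For quadratic losses, *pairs* are therefore order-optimal for $n_0\le n^\circ/\tau^2$, which is the whole range in which IID data do not help.

Third, at a fixed budget, equal groups can only increase the expected gradient mismatch $\mathbb E\|\nabla f_0(x)-\nabla F(x)\|^2$. This mismatch governs the guarantee for FSL in [1], but it does not measure what a dataset is worth to the best procedure.

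Finally, a server that sees individual updates knows more than $U$. Let $\mathcal E_{\rm ind}$ be the minimax error of the IID design when the server knows every $p_i$, every function $u_{f_i}$, and the client behind each sample. This covers any participation schedule.

**Theorem 4.** *If $K\ge3$, then*
$$\frac{G^2}{\kappa^2}\min\Big\{\tau^4,\frac1{n_0}\Big\}\ \lesssim\ \mathcal E_{\rm ind}\ \lesssim\ \tau^4G^2+\frac{\tau^2G^2}{n_0}.$$

*Proof:* See Appendix F.

Suppose $\kappa$ and $\sigma/G$ are bounded. Then this error stalls at order $\tau^4G^2$ for $\tau^{-2}\le n_0\le\tau^{-4}$, and afterwards has the order of server-only training. At $n_0\asymp\tau^{-4}$, Algorithm 1 is better by a factor $\tau^{-2}$ up to logarithms, although all it takes from the federated training is $\bar x$.

## IV. Conclusions

When the clients cannot be changed, server data are best spent on measuring client drift, and this requires several samples from the same client. A well-grouped sample is worth about $\tau^{-2}$ IID samples. Our results are worst-case and analytical. We have not determined whether the logarithm in Theorem 2 is necessary, nor the minimax rates for nonconvex losses.

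## Appendix: Proofs

### A. Technical Lemmas

We use two standard facts about a convex $f$ with $L$-Lipschitz gradient. A gradient step of size $\eta\le1/L$ is nonexpansive, and
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).\tag{3}$$
All local trajectories below start at $\bar x$. Nonexpansiveness makes $\|\nabla f(y_k)\|$ nonincreasing, so
$$\|y_k-y_m\|\le|k-m|\,\eta\|\nabla f(\bar x)\|,\qquad\|D(f)\|\le\tfrac\tau2\|\nabla f(\bar x)\|.\tag{4}$$
Write $g_i=\nabla f_i(\bar x)$, $\bar G=\operatorname{rms}(g_i)$ and $\bar\sigma=\operatorname{rms}(\nabla\ell(\bar x,z)-g_i)$. The first lemma follows the usual convex analysis of local descent [3].

**Lemma 1.** *We have $\operatorname{rms}(\nabla\ell(\bar x,z)-\nabla\ell(x^*,z))\le\tau G$ and $\mu^2\|\bar x-x^*\|^2\le B$. Moreover, $\bar G\le2G$ and $\bar\sigma\le2\sigma$.*

*Proof.* By convexity and smoothness, every $y$ satisfies
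$$f_i(\bar x)-f_i(x^*)\le\langle\nabla f_i(y),\bar x-x^*\rangle+\tfrac L2\|y-\bar x\|^2 .$$
Average over the points $y_0,\dots,y_{K-1}$ of client $i$, and then over $i$. The inner product vanishes because $U(\bar x)=0$. By (4),
$$\Gamma:=F(\bar x)-F(x^*)\le\tau^2\bar G^2/(6L).$$
Averaging (3) gives $\mathbb E\|\nabla\ell(\bar x,z)-\nabla\ell(x^*,z)\|^2\le2L\Gamma$. Hence $\bar G\le G+\tau\bar G/\sqrt3$, so $\bar G\le1.2G$ and $2L\Gamma\le\tau^2G^2$. Finally, $\mu^2\|\bar x-x^*\|^2\le2\mu\Gamma\le B$ and $\bar\sigma\le\sigma+\tau G$. ∎

**Lemma 2.** *For any design with $c$ groups and any $\hat g$, the point (2) satisfies*
$$\mu\operatorname{rms}(\hat x-x^*)\le\operatorname{rms}(\hat g-\nabla F(\bar x))+\tau G/\sqrt c .$$

*Proof.* Strong convexity gives $\mu\|\hat x-x^*\|\le\|\nabla f_0(x^*)-\nabla f_0(\bar x)+\hat g\|$. The vector $\nabla f_0(x^*)-\nabla f_0(\bar x)$ is an average of $c$ independent terms with mean $-\nabla F(\bar x)$. Each has rms at most $\tau G$ by Lemma 1. ∎

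**Lemma 3.** *If $\hat f$ is the mean loss of $s$ samples from a random client $i$, then $\operatorname{rms}(D(\hat f)-D(f_i))\le5\tau\sigma/\sqrt s$.*

*Proof.* Let $y_k$ and $\hat y_k$ be the trajectories of $f_i$ and $\hat f$, and put $e=\nabla\hat f-\nabla f_i$. Then
$$D(\hat f)-D(f_i)=\frac1K\sum_{k<K}\big[e(\bar x)-e(y_k)\big]+\frac1K\sum_{k<K}\big[\nabla\hat f(y_k)-\nabla\hat f(\hat y_k)\big].$$
Given $i$, the point $y_k$ is deterministic. So $e(\bar x)-e(y_k)$ is an average of $s$ independent centered terms, and (4) bounds its rms by $\tau\bar G/\sqrt s\le2\tau\sigma/\sqrt s$. It follows that $\operatorname{rms}(e(y_k))\le3\sigma/\sqrt s$.

Nonexpansiveness of the gradient step of $\hat f$ gives $\|\hat y_k-y_k\|\le\eta\sum_{m<k}\|e(y_m)\|$. The second average therefore has rms at most $3\tau\sigma/\sqrt s$. ∎

For a quadratic $f$ with Hessian $A$, as in [4],
$$u_f=q(A)\nabla f,\qquad q(\lambda)=\frac1K\sum_{k<K}(1-\eta\lambda)^k=\sum_{m\ge0}(-1)^mq_m\lambda^m,$$
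where $q_m=\frac{\eta^m}K\binom K{m+1}$. Note that $q_mL^m\le\tau^m/(m+1)!$, that $\beta_s=q_s((L-\mu)/4)^s$, and that $\beta_1\ge\tau/32$.

**Lemma 4.** *Every divided difference of $q$ of order $m$ on $[\mu,L]$ has absolute value in $[\frac34q_m,q_m]$.*

*Proof.* For some $\lambda\in[\mu,L]$ it equals
$$\frac{q^{(m)}(\lambda)}{m!}=\frac{(-\eta)^m}{K}\sum_{m\le k<K}\binom km(1-\eta\lambda)^{k-m}.$$
Each power lies in $[1-\tau,1]$, and $\sum_{k<K}\binom km=\binom K{m+1}$. ∎

### B. Two Lower Bounds

Take $d=1$, samples $z=(a,b)$ with $a\in\{\mu,L\}$, and $\ell(x,z)=\frac a2x^2-bx$. Let $(a_i,b_i)$ be the mean sample of client $i$. Then
$$U(x)=\mathbb E[q(a_i)a_i]\,x-\mathbb E[q(a_i)b_i],\qquad x^*=\mathbb Eb/\mathbb Ea .$$
Since $\mathbb Ea^2\le L\,\mathbb Ea$, we have $\operatorname{rms}(ax^*)\le\sqrt\kappa\,|\mathbb Eb|$. Assumption 2 therefore holds if
$$\operatorname{rms}(b_i)+\sqrt\kappa|\mathbb Eb|\le G,\qquad\operatorname{rms}(b-b_i)+\sqrt\kappa|\mathbb Eb|\le\sigma.\tag{5}$$

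The *mirror* of a federation replaces every $b$ by $-b$. Suppose that (5) holds, that $\mathbb E[q(a_i)b_i]=0$, and that $\mathbb Ea\le2\mu$. Suppose also that the laws of the server's data under the federation and its mirror are within $1/2$ in total variation.

The two federations then share $U$ and have minimizers $\pm x^*$. Integrating $(\hat x-x^*)^2+(\hat x+x^*)^2\ge2(x^*)^2$ over the common part of the two laws gives
$$\mathcal E_{\rm quad}\ge\tfrac12\mu^2(x^*)^2\ge(\mathbb Eb)^2/8 .\tag{6}$$

**Lemma 5.** *Every design with $c$ groups and at most $n_0$ samples has*
$$\mathcal E_{\rm quad}\gtrsim\min\{B,\ \tau^2(G^2/c+\sigma^2/n_0)\}.$$

*Proof.* Give total weight $1/\kappa$ to *steep* clients, whose samples all have $a=L$. Give the remaining weight to *flat* clients, with $a=\mu$. Then $\mathbb Ea\le2\mu$.

Within each type, mark samples of total probability $\delta\le1/\kappa$. Set $b=\theta q(\mu)$ on marked steep samples, $b=-\theta q(L)$ on marked flat samples, and $b=0$ elsewhere. Then $\mathbb E[q(a_i)b_i]=0$, and Lemma 4 gives
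$$\tau\delta\theta\lesssim\mathbb Eb=\delta\theta\,(q(\mu)-q(L))\le\delta\theta .$$

First let the marked samples form separate clients, with $\delta=1/(\kappa+4c)$ and $\theta=G/(3\sqrt\delta)$. Here $b=b_i$ and $\operatorname{rms}(b_i)\le\sqrt{2\delta}\,\theta$, so (5) holds. The server sees a mark with probability at most $2c\delta\le1/2$, and otherwise sees only $b=0$. By (6), $\mathcal E_{\rm quad}\gtrsim\tau^2G^2/(\kappa+4c)$.

Next use just one client of each type, with $\delta=1/(\kappa+4n_0)$ and $\delta\theta=\frac13\min\{G/\sqrt\kappa,\sigma\sqrt\delta\}$. Now $\operatorname{rms}(b_i)\le\sqrt{2\kappa}\,\delta\theta$ and $\operatorname{rms}(b-b_i)\le\sqrt{2\delta}\,\theta$, so (5) holds again. A mark is seen with probability at most $2n_0\delta\le1/2$. Thus
$$\mathcal E_{\rm quad}\gtrsim\tau^2\min\{G^2/\kappa,\ \sigma^2/(\kappa+4n_0)\}.$$
Combine the two bounds, using $\sigma\ge G$. ∎

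**Lemma 6.** *For $c$ groups of size $s$, $\ \mathcal E_{\rm quad}\gtrsim\min\{V^2/c,\ \beta_s^2G^2/\kappa\}$.*

*Proof.* We may assume $s<K$, since otherwise $\beta_s=0$.

*Matching moments.* Let $0=t_0<\dots<t_{s+1}=1$ be the extreme points of $T_{s+1}(2t-1)$, where $T_m$ is the Chebyshev polynomial. Let $w_r=\prod_{r'\ne r}(t_r-t_{r'})^{-1}$ be the divided-difference weights. They annihilate polynomials of degree at most $s$ and alternate in sign. Applying them to $T_{s+1}(2t-1)$ gives $\sum_r|w_r|=2\cdot4^s$.

The positive and negative parts of $4^{-s}w$ are therefore probability measures $\nu_+,\nu_-$ with equal moments up to order $s$. Put $Q(t)=q(\mu+(L-\mu)t)$. Since $t_0=0$, the sum $\sum_rw_rt_rQ(t_r)$ is the divided difference of $Q$ at $t_1,\dots,t_{s+1}$. By Lemma 4,
$$I:=\int tQ(t)\,d(\nu_+-\nu_-)\quad\text{satisfies}\quad|I|\ge\tfrac34\beta_s .$$

*The federation.* For each sign $\varsigma=\pm1$, create *active* clients of total weight $1/(2\kappa)$, with parameter $t$ distributed as $\nu_\varsigma$. Such a client produces $(L,\varsigma\theta)$ with probability $t$, and $(\mu,0)$ otherwise.

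The probability of any pattern of $s$ outcomes is a polynomial in $t$ of degree at most $s$. Hence the law of a group from an active client is unchanged by mirroring. Active clients contribute $0$ to $\mathbb Eb$ and $\theta I/(2\kappa)$ to $\mathbb E[q(a_i)b_i]$.

All other clients are flat, so $\mathbb Ea\le2\mu$. Let
$$M=\min\Big\{\frac{\beta_sG}{11\sqrt\kappa},\ \frac{\max\{G,\sigma/\sqrt s\}}{3\sqrt c}\Big\}.$$
Mark flat samples of total probability $\delta$ and give them $b=M/\delta$. Unmarked flat samples have $b=0$. If $G\ge\sigma/\sqrt s$, the marked samples form a separate client and $\delta=1/(2c)$. Otherwise there is a single flat client and $\delta=1/(2cs)$. In both cases $\mathbb Eb=M$, and a mark is seen with probability at most $1/2$.

Choose $\theta=-2\kappa q(\mu)M/I$, so that $\mathbb E[q(a_i)b_i]=0$ and $|\theta|\le\sqrt\kappa\,G/4$. Active clients contribute at most $G/4$ to each rms in (5). Flat clients contribute at most $G/2$ to the first and $\sigma/2$ to the second. Also $\sqrt\kappa M\le G/11$. So (5) holds, and (6) gives $\mathcal E_{\rm quad}\ge M^2/8$. ∎

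### C. Proof of Theorem 1

Lemma 6 with $s=1$ gives the lower bound. The point $\bar x$ has error at most $B$ by Lemma 1. For $c$ groups of size $s$, the minimizer $\hat x$ of $f_0$ satisfies
$$\mu^2\mathbb E\|\hat x-x^*\|^2\le\mathbb E\|\nabla f_0(x^*)\|^2\le V^2/c.\tag{7}$$
For $s=1$ this is at most $2\sigma^2/n_0$. ∎

### D. Proof of Theorem 2

Lemma 5 gives the lower bound, and $\bar x$ attains $B$.

In Algorithm 1, the level means telescope to $\mathbb E D(\hat f)$ for a group of size $2^J$. By (1) and Lemma 3, the bias of $\hat g$ is at most $5\tau\sigma2^{-J/2}$. By Lemma 3 and (4), $\operatorname{rms}(Y)\le13\tau\sigma2^{-l/2}$ at level $l$. The groups are independent, so
$$\mathbb E\|\hat g-\nabla F(\bar x)\|^2\lesssim\tau^2\sigma^2(J+1)2^{-J}.$$
Since $c\ge2^J>n_0/(2J+4)$ and $J\le\log_2n_0$, Lemma 2 gives the upper bound.

Now suppose the losses are quadratic, with sample Hessians $A_z$. If $n_0<8$, return $\bar x$. Otherwise use (1) in the form
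$$\nabla F(\bar x)=\sum_{m\ge1}(-1)^{m+1}q_m\,\mathbb E[A_i^mg_i].$$
Estimate $\mathbb E[A_i^mg_i]$ by averaging $A_{z_m}\cdots A_{z_1}\nabla\ell(\bar x,z_0)$ over $\lfloor n_0/(m+1)^3\rfloor$ groups of size $m+1$. Use zero if there are no such groups. This takes at most $n_0$ samples, and $c\ge n_0/16$.

Each product is unbiased and has rms at most $3\sigma L^m$. In either case, the $m$th estimate thus has rms error at most $3\sigma L^m\sqrt{2(m+1)^3/n_0}$. Multiplying by $q_m$ and summing gives $\operatorname{rms}(\hat g-\nabla F(\bar x))\lesssim\tau\sigma/\sqrt{n_0}$. Apply Lemma 2. ∎

### E. Proof of Theorem 3

Adding the bounds of Lemmas 5 and 6 gives the lower bound. Lemma 1 and (7) attain the first two terms. It remains to attain the third.

*Approximation.* With $t=(\lambda-\mu)/(L-\mu)$, the function
$$4^{1-s}(L-\mu)^s\sqrt t\;T_{2s-1}(\sqrt t)$$
is a monic polynomial in $\lambda$ of degree $s$, with distinct roots $\lambda_1,\dots,\lambda_s\in[\mu,L]$. Let $P$ be the polynomial of degree below $s$ that interpolates $q$ at these roots. Lemma 4 and $t\le\lambda/L$ give
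$$|q(\lambda)-P(\lambda)|\le4\beta_s\sqrt{\lambda/L}\quad\text{on }[\mu,L].\tag{8}$$
In Newton form, $1-P(\lambda)=\sum_{m<s}\alpha_m\prod_{r\le m}(\lambda-\lambda_r)$, where $|\alpha_0|\le\tau/2$ and $|\alpha_m|\le q_m$ for $m\ge1$.

*Estimation.* For a group $z_1,\dots,z_s$, with indices read modulo $s$, put
$$Y=\sum_{m<s}\frac{\alpha_m}s\sum_{k=1}^s(A_{z_{k+m}}-\lambda_mI)\cdots(A_{z_{k+1}}-\lambda_1I)\,\nabla\ell(\bar x,z_k).$$
Each product uses distinct samples, so $\mathbb E[Y\mid i]=(I-P(A_i))g_i$.

Split $\nabla\ell(\bar x,z_k)$ into $g_i$ and a centered part. Given $i$ and $m$, the products containing the centered parts have mean zero, and each shares samples with at most $2m+1$ of them. Therefore
$$\operatorname{rms}(Y)\le\sum_{m<s}|\alpha_m|L^m\Big(\bar G+\bar\sigma\sqrt{(2m+1)/s}\Big)\lesssim\tau V .$$
Let $\hat g$ be the mean of $Y$ over the groups, and define $\hat x$ by (2).

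*Error.* Let $H$ and $H_0$ be the Hessians of $F$ and $f_0$. Since $U(\bar x)=0$, the bias of $\hat g$ equals $\mathbb E[(q-P)(A_i)g_i]$. Write this vector as $Hv$. By (8) and the Cauchy–Schwarz inequality,
$$v^\top Hv\le4\beta_s\bar G\sqrt{v^\top Hv/L},\qquad\text{so}\qquad v^\top Hv\le64\beta_s^2G^2/L .$$
The optimality condition of (2) reads $H_0(\hat x-x^*+v)=(H_0-H)v-\xi$, where $\xi$ is the centered part of $\nabla f_0(x^*)-\nabla f_0(\bar x)+\hat g$. Hence
$$\mu\|\hat x-x^*\|\le\mu\|v\|+\|(H_0-H)v\|+\|\xi\| .$$
The three terms satisfy
$$\mu^2\|v\|^2\le\mu\,v^\top Hv\lesssim\frac{\beta_s^2G^2}{\kappa},\qquad\mathbb E\|(H_0-H)v\|^2\le\frac{L\,v^\top Hv}{c}\lesssim\frac{\tau^2G^2}{c},\qquad\mathbb E\|\xi\|^2\lesssim\frac{\tau^2V^2}{c}.$$
This proves the theorem. ∎

### F. Proof of Theorem 4

*Upper bound.* For a sample $z$ from client $i$, put $u_i=u_{f_i}(\bar x)$ and
$$Y=\nabla\ell(\bar x,z)-\frac1K\sum_{k<K}\nabla\ell(\bar x-k\eta u_i,z).$$
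Since $\|u_i\|\le\|g_i\|$, we have $\|Y\|\le\tau\|g_i\|$. By (4), the gradients along the client's trajectory differ from one another by at most $\tau\|g_i\|$. Hence $\|\bar x-k\eta u_i-y_k\|\le k\eta\tau\|g_i\|$, and so $\|\mathbb E[Y\mid i]-D(f_i)\|\le\tau^2\|g_i\|$. Let $\hat g$ be the mean of $Y$ and apply Lemma 2.

For the lower bound, we construct losses whose $K$-step maps all equal that of one quadratic, but whose average is a different quadratic.

*Step 1: equal local maps.* Set
$$a=\tfrac34L,\quad\rho=1-\eta a,\quad\nu=-\log\rho,\quad\alpha=2\pi/K,\quad\epsilon=\tfrac1{60}\min\{\tau,n_0^{-1/4}\}.$$
Then $\eta a\le1/16$, $\nu\le1/15$ and $K\nu\le1/5$. For a phase $\phi$, let $h(0)=0$ and
$$h(y)=y\exp\Big(\frac{\epsilon\nu}{\alpha}\sin\vartheta\Big),\qquad\vartheta=\phi+\frac\alpha\nu\log|y| .$$
This is an increasing homeomorphism of $\mathbb R$ with $h(\rho^Ky)=\rho^Kh(y)$. So the $K$th iterate of $S_\phi(x)=h(\rho h^{-1}(x))$ is $x\mapsto\rho^Kx$.

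Define $\psi_\phi$ by $\psi_\phi(0)=0$ and $\eta\psi_\phi'(x)=x-S_\phi(x)$. Its $K$-step gradient map is that of $\frac a2x^2$. At $x=h(y)\ne0$,
$$S_\phi(x)=\rho xe^{-W},\qquad S_\phi'(x)=\rho e^{-W}\,\frac{1+\epsilon\cos(\vartheta-\alpha)}{1+\epsilon\cos\vartheta},$$
where $W=\frac{\epsilon\nu}\alpha(\sin\vartheta-\sin(\vartheta-\alpha))$ and $|W|\le\epsilon\nu$. Thus $|S_\phi'-\rho|\le7\epsilon/K$, which gives $|\psi_\phi''-a|\le L/8$ away from $0$.

*Step 2: the average loss.* Fix $x\neq0$ and let $\phi$ be uniform on $[0,2\pi)$. Since $\phi+\frac\alpha\nu\log|x|=\vartheta+\epsilon\sin\vartheta$, the angle $\vartheta$ modulo $2\pi$ has density $(1+\epsilon\cos\vartheta)/(2\pi)$, whatever the value of $x$. For $K\ge3$,
$$\mathbb EW=\frac{\epsilon^2\nu}2\cdot\frac{\sin\alpha}\alpha\in\Big[\frac{\epsilon^2\nu}5,\frac{\epsilon^2\nu}2\Big].$$
We have $\mathbb E\psi_\phi'(x)=(a+\Lambda)x$ with $\Lambda=\frac\rho\eta(1-\mathbb Ee^{-W})$. Using $0\le e^{-W}-1+W\le\epsilon^2\nu^2$ and $\frac{15}{16}a\le\rho\nu/\eta\le a$, we get
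$$\epsilon^2L/12\le\Lambda\le\epsilon^2L/2 .$$

*Step 3: two federations.* Let $r=G/(2L)$. One client of weight $1/2$ has the single loss $\frac a2(x-r)^2$. There are $N$ further clients of weight $1/(2N)$, with sample losses
$$\psi_\phi(x+r)+\zeta\,\tfrac L{16}(x+r)^2,\qquad\zeta=\pm1 .$$
All losses have curvature in $[L/2,L]$ and are minimized at $\pm r$. So $|x^*|\le r$, every sample gradient at $x^*$ has size at most $G$, and Assumptions 1 and 2 hold.

In federation $\mathsf P$, every sample of these $N$ clients has a fresh uniform phase and an independent $\zeta$ of mean $-8\Lambda/L$. Each of them then has loss $\frac a2(x+r)^2$, and $x^*=0$.

In the random federation $\mathsf Q$, each client draws one independent uniform phase $\phi_i$ for all its samples, and $\zeta$ has mean zero. Its loss is $\psi_{\phi_i}(x+r)$. By Step 1, every function $u_{f_i}$ is the same as in $\mathsf P$. By Step 2, $F'(0)\to\Lambda r/2$ in probability as $N\to\infty$. Hence $|x^*|\ge\Lambda r/(3L)$ with probability tending to one.

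*Step 4: testing.* The sampled client indices have the same law in both cases. With probability at least $1-n_0^2/N$, none of the $N$ small clients is sampled twice. Given such indices, the observed phases are independent and uniform in both cases, and only the law of $\zeta$ differs.

The relative entropy per sample is at most $(8\Lambda/L)^2\le16\epsilon^4$. By Pinsker's inequality, the total variation distance between the observations is at most $\sqrt{8n_0}\,\epsilon^2+n_0^2/N$, which is below $0.01$ for large $N$.

Consider the event $|\hat x|\ge\Lambda r/(6L)$. Either it has probability at least $1/2$ under $\mathsf P$, or its complement has probability at least $0.49$ under $\mathsf Q$. For large $N$, under one of the two we therefore have, with probability at least $1/3$,
$$|\hat x-x^*|\ge\frac{\Lambda r}{6L}\ge\frac{\epsilon^2G}{144L}.$$
The worst-case risk is at least the average risk under $\mathsf Q$, so $\mathcal E_{\rm ind}\gtrsim\epsilon^4G^2/\kappa^2$. ∎
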